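# Sharp Dependence on the Density Bound in Degree-Two Change-Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The supremum $L$ of a high-dimensional density is typically exponential in the number of nonuniform coordinates. Zhang and Chen (2026) recover changes in $n$ observations on $[-1,1]^d$ when $\Delta\kappa^2\gtrsim Lrd\log(nd/\delta)$. Here $\Delta$ is the spacing, $r$ and $\kappa$ are the rank and size of the degree-two density jumps, and $\delta$ is the error probability. We show that no function of $L$ needs to multiply the dimension. Put $\Lambda=\min\{\log(eL),d\}$ and $\ell=\log\{n/(\Delta\delta)\}$. For every $L\in[2,\infty]$, $r\ge2$ and $\Delta\gtrsim d\ell$, the minimax threshold for exact recovery is
$$
\Delta\kappa^2\asymp d\min\{r,\sqrt\ell\}+\Lambda^2\ell .
$$
This range of spacings covers, up to a constant, every case of the earlier theorem. The threshold is attained in polynomial time without knowledge of $L$, $r$, $\kappa$ or $\Delta$. A refinement step also gives the optimal dependence of the localization error on $L$.

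## 1 Introduction

Projecting a density onto the polynomials of degree at most two turns a distributional change into a change in the mean of a random matrix. Zhang and Chen (2026) use this reduction to detect multiple changes with a rank-truncated CUSUM. Their only assumption on the noise is that each segment density is at most $L$ relative to the uniform law, and their signal requirement is linear in $L$.

In high dimension this factor can dominate all the others. If $k$ independent coordinates each have a density with maximum $2$, then $L=2^k$. Treating the observations as sub-Gaussian replaces $L$ by $\log^2L$, but that factor still multiplies $d$.

We show that the two costs add. A bounded density can inflate the noise of a given quadratic statistic by a factor $\log L$, but it cannot do so in many directions at once. The table compares sufficient values of $\Delta\kappa^2$, up to constants. Its last column takes $L=e^{\sqrt d}$, fixes $r$, $\delta$ and $n/\Delta$, and lets $n\gtrsim d$ be polynomial in $d$.

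| Result | General requirement | $L=e^{\sqrt d}$ |
|---|---|---|
| Zhang and Chen (2026) | $Lrd\log(nd/\delta)$ | $e^{\sqrt d}\,d\log d$ |
| Luo et al. (2026), applied to this model | $r\Lambda^2(d+\log n)$ | $d^2$ |
| This paper (optimal) | $d\min\{r,\sqrt\ell\}+\Lambda^2\ell$ | $d$ |

**Contributions.**

1. We prove exact recovery under the additive condition, with the same conclusion as the main theorem of Zhang and Chen. The condition $\Delta\kappa^2\gtrsim d\sqrt\ell+\Lambda^2\ell$ suffices with no rank assumption, even for segments shorter than $d$.
2. We localize all $K$ changes to within $O(\Lambda^2\kappa^{-2}\log(K/\delta))$ once $\Delta\kappa^2\gtrsim rd+\Lambda^2\ell$ and $\Delta\gtrsim d$. No additional moment condition is needed.
3. We prove matching lower bounds for the threshold and for this localization rate.

**Related work.** The closest later result is that of Luo et al. (2026). For second moments and independent data, they require $\Delta\kappa_{\rm op}^2\gtrsim\varsigma^4(d+\log n)$, where $\varsigma$ is the sub-Gaussian scale and $\kappa_{\rm op}$ is the operator norm of the jump. Wang, Yu and Rinaldo (2021) have a similar condition for covariance changes. In the present model $\varsigma^2$ can be of order $\Lambda$ and $\kappa_{\rm op}$ of order $\kappa/\sqrt r$, which gives the second row above. Luo et al. also treat higher moments and dependent data, which we do not.

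The term $d\sqrt\ell$ corresponds to the dense Gaussian boundary of Pilliat, Carpentier and Verzelen (2023) in dimension $d^2$, and to the covariance testing rate of Cai and Ma (2013). Blanchard and Fermanian (2021) show that mean testing is governed by the effective dimension of the noise, a principle that also underlies our result.

We learn a direction on one sample and test it on another, as do Wang, Yu and Rinaldo (2021), Kim and Ramdas (2024), and Zhang and Chen. Interval selection follows Baranowski, Chen and Fryzlewicz (2019) and Kovács et al. (2023). Our batch test is a form of median-of-means, and the lower bounds use Ingster's second-moment method.

## 2 Degree-two representation and a bounded coupling

Throughout, $d\ge2$, $p=d+1$, $1\le r\le p$, $L\in[2,\infty]$ and $0<\delta\le1/4$. Set
$$
\Lambda=\min\{\log(eL),d\},\qquad \ell=\log\frac{n}{\Delta\delta}.
$$
Both exceed $1$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute. We write $M_{(r)}$ for a best rank-$r$ approximation of $M$, and $\|\xi\|_{\psi_a}=\inf\{t>0:\mathbb Ee^{|\xi/t|^a}\le2\}$.

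### 2.1 The model

Let $\mu$ be the uniform law on $[-1,1]^d$. A law on the cube is *$L$-bounded* if it has a $\mu$-density at most $L$. Every law on the cube, including a singular one, counts as $\infty$-bounded.

For $y=(1,\sqrt3x)$, indexed by $0,\dots,d$, the feature matrix of Zhang and Chen is
$$
[H_2(x)]_{00}=1,\qquad [H_2(x)]_{jj}=\tfrac{\sqrt5}{2}(y_j^2-1)\ \ (j\ge1),\qquad [H_2(x)]_{ij}=\tfrac1{\sqrt2}y_iy_j\ \ (i\ne j).
$$
The *jump* from a law $F_-$ to a law $F_+$ is $D=\mathbb E_{F_+}H_2-\mathbb E_{F_-}H_2$. They show that $\|D\|_F$ is the $L^2(\mu)$ norm of the degree-two projection of the difference of the densities.

Let $\mathcal P=\mathcal P(n,d,\Delta,\kappa,r,L)$ be the following class of laws of independent $X_1,\dots,X_n$. There are $K\ge0$ change points $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$, with all spacings at least the integer $\Delta$. On each segment $(\eta_k,\eta_{k+1}]$ the observations share an $L$-bounded law. Each jump $D_k$ has rank at most $r$ and norm $\kappa_k=\|D_k\|_F\ge\kappa$. Taking $r=p$ removes the rank restriction.

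It is convenient to use $Y=(1,\sqrt3X)$ and
$$
\Sigma_\pm=\mathbb E_{F_\pm}YY^\top,\qquad J=\Sigma_+-\Sigma_-,\qquad \omega=\|J\|_F .
$$
The entries of $J$ are those of $D$, multiplied by $\sqrt2$ off the diagonal and by $2/\sqrt5$ on it. If $D\ne0$ has rank at most $r$, it follows that
$$
\omega\asymp\|D\|_F,\qquad \|J_{(r)}\|_F\ge\frac{\langle J,D\rangle}{\|D\|_F}\ge\frac2{\sqrt5}\|D\|_F\ge\frac\omega2. \tag{1}
$$

### 2.2 Reduction to a constant density bound

**Proposition 2.1 (Bounded coupling).** If $X$ has an $L$-bounded law, it can be coupled with a vector $\widetilde X$ having a $2$-bounded law so that $|X-\widetilde X|\le\min\{\sqrt{2\log L},2\sqrt d\}$ almost surely. Consequently,
$$
Y=Z+W,\qquad Z=(1,\sqrt3\widetilde X),\qquad |W|^2\le12\Lambda. \tag{2}
$$

This is an almost-sure relative of Talagrand's (1996) transportation inequality. Appendix A derives it from Gaussian isoperimetry and Strassen's theorem. In (2), the dimension enters through $Z$ and the density bound through $W$. The two vectors are dependent and unobserved, and they appear only in the proofs.

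## 3 Low-rank quadratic witnesses

A matrix $V$ defines the *witness* $g_V(x)=y^\top Vy$. Its mean gap and its noise level are
$$
\gamma(V)=\langle J,V\rangle,\qquad \sigma(V)=\max_{F\in\{F_-,F_+\}}\|g_V-\mathbb E_Fg_V\|_{\psi_1(F)} .
$$

A *sample pair* consists of $N$ observations from $F_-$ and $N$ from $F_+$. Write $\widehat\Sigma_\pm$ for its empirical second-moment matrices. From a first pair, compute
$$
A=\widehat\Sigma_+-\widehat\Sigma_-,\qquad \widehat S=\widehat\Sigma_++\widehat\Sigma_- .
$$
Let $\widehat P$ be the orthogonal projector onto the joint span of

- the eigenvectors of $A$ whose eigenvalues exceed $C_1\sqrt{p/N}$ in absolute value, and
- the eigenvectors of $\widehat S$ whose eigenvalues exceed $C_1$.

The absolute constant $C_1$ is fixed in Lemma C.2. The second family matters because the jump may lie in directions whose variance has been inflated, where $A$ is unreliable.

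Let $A'$ be the analogue of $A$ for a second, independent pair. Define
$$
V_1=A',\qquad V_2=\widehat PA',
$$
with $V_2=0$ if $N<p$.

**Proposition 3.1 (Witness quality).** Let $F_\pm$ be $L$-bounded and let $q\ge1$. Each of the following holds with probability at least $1-Ce^{-q}$.

(i) If $N\omega^2\ge C(p+\Lambda^2q)$, then $\gamma(V_1)>0$ and
$$
\frac{\sigma(V_1)^2}{\gamma(V_1)^2}\lesssim\frac{\Lambda^2}{\omega^2}+\frac{p^2}{N\omega^4}.
$$

(ii) If $N\ge p$, $\|J_{(r)}\|_F\ge\omega/2$ and $N\omega^2\ge C(rp+\Lambda^2q)$, then $\gamma(V_2)>0$ and
$$
\frac{\sigma(V_2)^2}{\gamma(V_2)^2}\lesssim\frac{\Lambda^2}{\omega^2}.
$$

No product of $p$ and $\Lambda$ occurs in the hypotheses or the conclusions. The proof occupies Appendices B and C.

## 4 Multiple changes and cross-fitted refinement

### 4.1 Seeded sign tests

For every power of two $N$, put $B_N=\lceil64\log\{n/(N\delta)\}\rceil$, and retain the scales with $N\ge B_N$. The windows at scale $N$ are the intervals $(2tN,2(t+7)N]\subseteq(0,n]$ with $t=0,1,\dots$.

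Cut each window into seven cells of length $2N$, numbered $-3,\dots,3$. For $j=1,2,3$, the odd-indexed observations in cells $-j$ and $j$ serve as sample pair $j$.

**Algorithm 1.**

1. In each window, compute $V_1$ and $V_2$ from pairs 1 and 2.
2. From each side of pair 3, form $B_N$ disjoint batches of size $\lfloor N/B_N\rfloor$.
3. For each witness, count the indices $b$ for which its average over right batch $b$ strictly exceeds its average over left batch $b$. Call the window *active* if either count is at least $3B_N/4$.
4. Repeatedly select a shortest active window disjoint from those already selected. When none remains, return the selected windows $I_1,\dots,I_{\widehat K}$ in time order.

The only input besides the data is $\delta$. The cost is $O(nd^2\log n)$ operations, counting $O(d^3)$ per eigendecomposition.

### 4.2 Local refinement

Consider the gaps between selected windows, including the two at the ends of the sequence. Let $G$ be the length of the shortest, and set $N=\lfloor G/6\rfloor$. The $3N$ even-indexed observations nearest to $I_k$ on each side form three sample pairs.

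Compute $g=g_{V_2}$ from the first two pairs. Let $\widehat m$ be the average of $g$ over all $2N$ observations of the third. Return
$$
\widetilde\eta_k\in\operatorname*{arg\,min}_{t\in I_k}\ \sum_{i\in I_k,\ i\le t,\ i\text{ even}}\{g(X_i)-\widehat m\}.
$$

## 5 Theory

A window *straddles* $\eta_k$ if it contains both $\eta_k$ and $\eta_k+1$.

**Theorem 5.1 (Exact recovery).** There is an absolute constant $C$ with the following property. Suppose that either
$$
\Delta\kappa^2\ge C\,(d\sqrt\ell+\Lambda^2\ell), \tag{3}
$$
or
$$
\Delta\kappa^2\ge C\,(rd+\Lambda^2\ell)\quad\text{and}\quad\Delta\ge Cd. \tag{4}
$$
Then, under every law in $\mathcal P$, with probability at least $1-\delta$, Algorithm 1 returns exactly $K$ windows, and each $I_k$ straddles $\eta_k$ and has length at most $\Delta/4$.

**Theorem 5.2 (Localization).** Under (4), with probability at least $1-2\delta$, we have $\widehat K=K$ and
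$$
|\widetilde\eta_k-\eta_k|\le C\,\frac{\Lambda^2}{\kappa_k^2}\log\frac K\delta\qquad\text{for all }1\le k\le K.
$$

Say that *recovery is possible* if some estimator, under every law in $\mathcal P$, returns with probability at least $1-\delta$ exactly $K$ points satisfying $|\widehat\eta_k-\eta_k|\le\Delta/4$.

**Theorem 5.3 (Minimax lower bounds).** Let $r\ge2$, $n\ge2\Delta$ and $s_*=\min\{r,\sqrt\ell\}$. There is an absolute $c>0$ such that the following hold.

(a) Recovery is impossible if $\kappa\le c\Lambda$ and $\Delta\kappa^2\le c\Lambda^2\ell$.

(b) Recovery is impossible if $\kappa^2s_*\le c$ and $\Delta\kappa^2\le c\,ds_*$.

(c) Fix $K\ge1$ with $n\ge2(K+1)\Delta$, and let $\kappa\le c\Lambda$. Let $h$ be an integer with $1\le h\le\min\{\Delta,\ c\Lambda^2\kappa^{-2}\log(K/\delta)\}$. No estimator achieves $\max_k|\widehat\eta_k-\eta_k|<h/2$ with probability at least $1-\delta$ under every law in $\mathcal P$ with $K$ changes.

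The restriction $\kappa\le c\Lambda$ loses only a constant, since every jump has norm $O(\Lambda)$ by (8) below.

**Corollary 5.4 (Sharp threshold).** Let $r\ge2$, $n\ge2\Delta$ and $\Delta\ge Cd\ell$. The infimum $\kappa_*$ of the values of $\kappa$ for which recovery is possible satisfies
$$
\Delta\kappa_*^2\asymp d\min\{r,\sqrt\ell\}+\Lambda^2\ell .
$$

*Proof.* Theorem 5.1 gives the upper bound. Conversely, suppose $\Delta\kappa^2\le c'(ds_*+\Lambda^2\ell)$. If $\Delta\kappa^2\le2c'\Lambda^2\ell$, then $\kappa^2\le2c'\Lambda^2$. Otherwise $\Delta\kappa^2\le2c'ds_*$, and so $\kappa^2s_*\le2c'd\ell/\Delta\le2c'$. For small $c'$, Theorem 5.3(a) or (b) applies. ∎

Two $L$-bounded densities satisfy $\|f-g\|_{L^2(\mu)}^2\le2L$, so $\kappa^2\le2L$ whenever there is a change. The signal condition of Zhang and Chen therefore already forces $\Delta\gtrsim rd\ell$.

## 6 Discussion and limitations

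When $\ell$ is bounded, the threshold has the same order for every $L$ from $2$ to $e^{\sqrt d}$. It then grows like $\log^2L$ and stops at order $d^2$, which suffices for arbitrary laws on the cube. Exact low rank is not essential, because the upper bounds use it only through (1).

Theorem 5.1 also applies to spacings below $d\ell$, but there we claim optimality only where Theorem 5.3 provides it. The lower bounds require $r\ge2$. We assume independence and do not revisit the mixing extension of Zhang and Chen. The constant $C_1$ has not been optimized, although the false-alarm bound holds for any value of it. We report no experiments.

## A The bounded coupling

### A.1 Proof of Proposition 2.1

An independent uniform $\widetilde X$ gives the bound $2\sqrt d$. For the other bound, let $L<\infty$, let $F$ be the law of $X$, and put $\rho=\sqrt{2\log L}$. For a closed subset $B$ of the cube, let $B^\rho$ be its closed $\rho$-neighborhood. We claim that
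$$
F(B)\le2\mu(B^\rho). \tag{5}
$$

This is clear if $\mu(B)\in\{0,1\}$. Otherwise write $\mu(B)=\Phi(a)$, where $\Phi$ is the standard normal distribution function. The coordinatewise map $t\mapsto2\Phi(t)-1$ is $1$-Lipschitz and sends Gaussian measure to $\mu$. Gaussian isoperimetry (Borell, 1975) therefore gives $\mu(B^\rho)\ge\Phi(a+\rho)$.

If $a+\rho\ge0$, this is at least $1/2$ and (5) follows. If $a+\rho<0$, then $\Phi'(t+\rho)\ge e^{\rho^2/2}\Phi'(t)$ for all $t\le a$. Integration gives $\mu(B^\rho)\ge L\mu(B)\ge F(B)$, and (5) follows again.

Strassen's (1965) theorem concerns probability measures $\alpha,\beta$ on compact metric spaces and a closed relation $\mathcal R$. It gives a coupling supported on $\mathcal R$ provided that $\alpha(B)\le\beta(\mathcal R(B))$ for all closed $B$.

Add an isolated point $*$ to the cube, and take $\alpha=(F+\delta_*)/2$ and $\beta=\mu$. Relate $*$ to every point of the cube, and relate $x$ to $x'$ when $|x-x'|\le\rho$. The condition holds by (5). Now condition the coupling on its first coordinate differing from $*$. The first marginal becomes $F$, and the second is at most $2\mu$. ∎

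### A.2 Quadratic forms

For uniform $\widetilde X$, the Hanson–Wright and Hoeffding inequalities (Vershynin, 2018) give, for every deterministic $V$,
$$
\|Z^\top VZ-\operatorname{tr}V\|_{\psi_1}\lesssim\|V\|_F,\qquad \big\||VZ|\big\|_{\psi_2}\lesssim\|V\|_F. \tag{6}
$$
A $2$-bounded law at most doubles every probability, so (6) holds for the vector $Z$ in (2). That vector also satisfies $\mathbb EZZ^\top\preceq2I$ and $|Z|^2\le3p$.

Define the seminorms
$$
\mathcal N_1(V)=\|\langle V,ZW^\top+WZ^\top\rangle\|_{\psi_1},\qquad \mathcal N_2(V)=\|\langle V,WW^\top\rangle\|_{\psi_1}.
$$
By (2) and (6), $\mathcal N_1(V)\lesssim\sqrt\Lambda\|V\|_F$ and $\mathcal N_2(V)\lesssim\Lambda\|V\|_F$. Expanding $Y=Z+W$ gives
$$
\|Y^\top VY-\operatorname{tr}V\|_{\psi_1}\lesssim\|V\|_F+\mathcal N_1(V)+\mathcal N_2(V). \tag{7}
$$
Centering increases a $\psi_1$ norm by at most a constant factor. Also, (7) bounds $|\langle\Sigma_\pm-I,V\rangle|$ by $C\Lambda\|V\|_F$. Hence
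$$
\sigma(V)\lesssim\Lambda\|V\|_F,\qquad \omega\lesssim\Lambda. \tag{8}
$$

## B Concentration of the empirical matrix

Take $N$ independent copies of $(Z,W)$ for one $L$-bounded law, and let $1\le q\le N$. Write $\xi\lesssim_qa$ for $\|\xi\|_{L^q}\lesssim a$. By Markov's inequality, this implies $|\xi|\le Ca$ with probability at least $1-e^{-q}$. Set
$$
E=\widehat\Sigma-\Sigma,\qquad E_0=\frac1N\sum_{i\le N}(Z_iZ_i^\top-\mathbb EZZ^\top),\qquad R=E-E_0,\qquad \Omega=\mathbb EWW^\top .
$$
Also let $E^*=N^{-1}\sum_{i\le4N}(Z_i^*Z_i^{*\top}-I)$, where the $Z_i^*$ are built from independent uniform vectors.

Let $\mathbf Z$, $\mathbf W$ and $\mathbf Z^*$ be the matrices with these vectors as rows. The standard net bounds for matrices with independent sub-Gaussian rows (Vershynin, 2018, Chapter 4) give
$$
\|\mathbf Z\|_{\rm op}+\|\mathbf Z^*\|_{\rm op}\lesssim_q\sqrt{N+p},\qquad \mathbb E\|E^*\|_{\rm op}\lesssim\sqrt{p/N}\ \text{ if }N\ge p. \tag{9}
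$$

**Lemma B.1 (The $2$-bounded part).** If $\mathcal N$ is a seminorm with $\mathcal N\le b\|\cdot\|_F$, then
$$
\mathcal N(E_0)\lesssim_q\mathbb E\mathcal N(E^*)+b\sqrt{(p+q)/N}.
$$

*Proof.* Let $\nu$ be the law of $\widetilde X$. Introduce independent copies $Z_i'$ and put $\xi_i=Z_iZ_i^\top-Z_i'Z_i'^\top$. Jensen's inequality gives $\mathbb E\mathcal N(NE_0)^q\le\mathbb E\mathcal N(\sum_{i\le N}\xi_i)^q$.

Write $\mu\otimes\mu=\frac14\nu\otimes\nu+\frac34\nu'$. The probability measure $\nu'$ is invariant under exchanging its two arguments, so $\xi$ is centered under both components. Draw $4N$ pairs from this mixture, with their component labels. A binomial $(4N,1/4)$ variable has median $N$, so with probability at least $1/2$ there are at least $N$ labels of the first type. Given such labels, Jensen's inequality removes all summands except $N$ of the first type. Thus
$$
\|\mathcal N(E_0)\|_{L^q}\le2^{1/q}\cdot2\,\|\mathcal N(E^*)\|_{L^q}.
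$$

Represent each uniform coordinate as $2\Phi(G_j)-1$ with $G$ standard Gaussian. Then $\mathcal N(E^*)=f(G)$ for a Lipschitz function $f$. The differential of $\mathbf Z\mapsto\mathbf Z^\top\mathbf Z$ has norm at most $2\|\mathbf Z\|_{\rm op}$ for the Frobenius norm, so $|\nabla f|\lesssim b\|\mathbf Z^*\|_{\rm op}/N$.

The Maurey–Pisier inequality (Pisier, 1986) states that $\|f-\mathbb Ef\|_{L^q}\lesssim\sqrt q\,\||\nabla f|\|_{L^q}$. The claim follows from (9) and $q(N+p)\le N(q+p)$. ∎

For deterministic $M$ with $p$ rows, $\mathbb E\|E^*M\|_F^2\le\frac4N\mathbb E|Z^*|^2|M^\top Z^*|^2\le12p\|M\|_F^2/N$. The lemma therefore gives
$$
\|E_0M\|_F\lesssim_q\sqrt{p/N}\,\|M\|_F+\sqrt{q/N}\,\|M\|_{\rm op}. \tag{10}
$$

**Lemma B.2 (The remainder).** For deterministic $M$,
$$
\|RM\|_F\lesssim_q\sqrt{\frac{p+\Lambda q}N}\,\|\Omega^{1/2}M\|_F+\sqrt{\frac\Lambda N}\,\|M\|_F+\frac{\sqrt{\Lambda q(N+p)}+\Lambda q}N\,\|M\|_{\rm op}.
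$$

*Proof.* The matrix $RM$ is the sum of the centered averages of $Z_iW_i^\top M$, $W_iZ_i^\top M$ and $W_iW_i^\top M$.

Let $\xi_i$ be a summand of either of the first two types. By symmetrization it suffices to bound $N^{-1}\|\sum_ig_i\xi_i\|_F$, with independent standard Gaussian multipliers $g_i$. Since
$$
\|\mathbf Z^\top\operatorname{diag}(g)\mathbf W\|_F\le\sqrt{12\Lambda}\,\|\mathbf Z\|_{\rm op}|g|,
$$
Gaussian concentration bounds the $L^q$ norm of $\|\sum_ig_i\xi_i\|_F$, given the data, by
$$
\Big(\sum_i\|\xi_i\|_F^2\Big)^{1/2}+C\sqrt{\Lambda q}\,\|\mathbf Z\|_{\rm op}\|M\|_{\rm op}.
$$
Each $\|\xi_i\|_F^2$ is at most $36p\Lambda\|M\|_{\rm op}^2$, so Bernstein's inequality gives
$$
\sum_i\|\xi_i\|_F^2\lesssim_qN\,\mathbb E\|\xi_1\|_F^2+qp\Lambda\|M\|_{\rm op}^2 .
$$
Here $\mathbb E\|\xi_1\|_F^2$ is at most $3p\|\Omega^{1/2}M\|_F^2$ for the first type and $24\Lambda\|M\|_F^2$ for the second. With (9), this bounds both averages as claimed.

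For the third type, use the Hilbert-space Bernstein inequality (Pinelis, 1994). It states that independent centered summands of norm at most $b$ satisfy $\|\sum\xi_i\|\lesssim_q(q\sum\mathbb E\|\xi_i\|^2)^{1/2}+qb$. Here $b\lesssim\Lambda\|M\|_{\rm op}$ and $\mathbb E\|\xi_i\|_F^2\le12\Lambda\|\Omega^{1/2}M\|_F^2$. ∎

We use two consequences. Taking $M=I$, with $\operatorname{tr}\Omega\le12\Lambda$ and $q\le N$, gives
$$
\|R\|_F\lesssim_q\sqrt{(p\Lambda+\Lambda^2q)/N}. \tag{11}
$$
If $\Lambda q\le p\le N$, then (10), Lemma B.2 and $\Omega\preceq2\Sigma+4I$ give
$$
\|EM\|_F\lesssim_q\sqrt{p/N}\,\big(\|M\|_F+\|\Sigma^{1/2}M\|_F\big). \tag{12}
$$

The next lemma shows that estimation error rarely aligns with the noisy directions of a fresh observation.

**Lemma B.3 (Independent directions).** Let $G=N^{-1}\sum_iG_i$, with at most $4N$ independent centered summands satisfying $\|\langle G_i,V\rangle\|_{\psi_1}\le b\|V\|_F$ for all $V$. Let $\Theta$ be an independent random matrix with $\|\Theta\|_F\le\beta$. Let $\Psi(G)$ be the $\psi_1$ norm of $\langle G,\Theta\rangle$ conditional on $G$. Then $\Psi(G)\lesssim_qb\beta\sqrt{q/N}$.

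*Proof.* Put $\lambda=c\sqrt{Nq}/(b\beta)$, so that $\lambda b\beta/N\le c$. For small $c$, the sub-exponential moment generating function bound gives $\mathbb E[e^{\lambda|\langle G,\Theta\rangle|}\mid\Theta]\le2e^q$.

Hence $H=\mathbb E[e^{\lambda|\langle G,\Theta\rangle|}\mid G]\ge1$ satisfies $\mathbb P(\log H>q+t)\le2e^{-t}$, and so $\log H\lesssim_qq$. Jensen's inequality gives $\Psi(G)\le\max\{1,\log_2H\}/\lambda$. Therefore $\Psi(G)\lesssim_qq/\lambda$. ∎

## C Quality of the witnesses

### C.1 A fixed subspace

**Lemma C.1.** Let $P$ be a deterministic orthogonal projector of rank $k$, and let $1\le q\le N$. With probability at least $1-Ce^{-q}$,
$$
\gamma(PA')\ge\|PJ\|_F^2-C\Lambda\omega\sqrt{q/N},\qquad \sigma(PA')^2\lesssim\Lambda^2\omega^2+\frac{kp+p\Lambda^2+\Lambda^4q}N .
$$

*Proof.* We have $\gamma(PA')=\|PJ\|_F^2+\langle A'-J,PJ\rangle$. The first claim follows from (8) and Bernstein's inequality.

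For the second, $\sigma$ is a seminorm and $\sigma(PJ)\lesssim\Lambda\omega$. It remains to bound $\sigma(PE)$, where $E=E_0+R$ is the error on either side. Apply (7), with $\mathcal N_1$ and $\mathcal N_2$ defined by a fresh $(Z,W)$ from either law. There are four terms.

- By (10) and the symmetry of $E_0$, we have $\|PE_0\|_F\lesssim_q\sqrt{(kp+q)/N}$.
- Apply Lemma B.3 with $q=1$, $G=E^*$ and $\Theta=P(ZW^\top+WZ^\top)$. Here $b\lesssim1$ and $\beta\lesssim\sqrt{p\Lambda}$, so $\mathbb E\mathcal N_1(PE^*)\lesssim\sqrt{p\Lambda/N}$. Lemma B.1 then gives $\mathcal N_1(PE_0)\lesssim_q\sqrt{\Lambda(p+q)/N}$.
- By (11), $\|PR\|_F+\mathcal N_1(PR)\lesssim\sqrt\Lambda\|R\|_F\lesssim_q\sqrt{(p\Lambda^2+\Lambda^3q)/N}$.
- Apply Lemma B.3 with $G=E$ and $\Theta=PWW^\top$. Here $b,\beta\lesssim\Lambda$, so $\mathcal N_2(PE)\lesssim_q\Lambda^2\sqrt{q/N}$.

Adding these bounds proves the claim. ∎

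### C.2 The learned subspace

**Lemma C.2.** There are absolute constants $C_1$ and $C_0$ with the following property. Suppose that $q\ge1$, $N\ge p$, $\|J_{(r)}\|_F\ge\omega/2$ and $N\omega^2\ge C_0(rp+\Lambda^2q)$. With probability at least $1-Ce^{-q}$,
$$
\operatorname{rank}\widehat P\lesssim\Lambda+N\omega^2/p,\qquad \|\widehat PJ\|_F\ge\omega/32 .
$$

*Proof.* For large $C_0$, (8) implies $q\le N$. We use a bounded number of the estimates in Appendix B, each for a deterministic matrix or seminorm, and work on the event where they all hold. We choose $C_1$ first, then a constant $a$, and finally $C_0$.

*Rank.* Put $j=\lceil\Lambda+N\omega^2/p\rceil$. We may assume $j\le p$. Apply Lemma B.1 to the norm $V\mapsto\|V_{(j)}\|_F$. With (9) and (11), it gives
$$
\|A_{(j)}\|_F\le\omega+C\sqrt{(jp+p\Lambda+\Lambda^2q)/N}\le C'\sqrt{jp/N}.
$$
The last step uses $\Lambda\le j$ and $\Lambda^2q\le N\omega^2\le jp$. If $C_1\ge C'$, fewer than $j$ eigenvectors of $A$ are retained.

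Summing over both sides of the pair, $\widehat S\preceq\frac2N\sum Z_iZ_i^\top+\frac2N\sum W_iW_i^\top$. The first matrix has norm at most an absolute constant $C''$ by (9). The second has trace at most $48\Lambda$. If $C_1\ge C''+1$, Weyl's inequality shows that at most $48\Lambda$ eigenvectors of $\widehat S$ are retained. This fixes $C_1$ and proves the rank bound.

*Signal.* Put $Q=I-\widehat P$. By construction,
$$
\|QA\|_{\rm op}\le C_1\sqrt{p/N},\qquad \|Q\widehat S\|_{\rm op}\le C_1 .
$$
For a $p\times r$ matrix $M$ with $\|M\|_{\rm op}\le1$, it follows that
$$
\|\widehat PJ\|_F\ge\|JM\|_F-\|QJM\|_F\ge\|JM\|_F-C_1\sqrt{rp/N}-\|(A-J)M\|_F. \tag{13}
$$
Let the columns of $T$ be orthonormal eigenvectors for the $r$ eigenvalues of $J$ that are largest in absolute value. Then $\|JT\|_F\ge\omega/2$.

Suppose first that $\Lambda q>p$. Then $p\Lambda\le\Lambda^2q$, and (10)–(11) give $\|(A-J)T\|_F\lesssim\sqrt{(rp+\Lambda^2q)/N}$. For large $C_0$, (13) with $M=T$ proves the claim.

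Now suppose that $\Lambda q\le p$, so that (12) applies. Let $S=\Sigma_++\Sigma_-$, and let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above a constant $a\ge1$. Since $JT=J(I-\Pi)T+J\Pi T$, one of two deterministic cases holds.

*Case 1: $\|J\Pi T\|_F\ge\omega/4$.* Since $J$ is symmetric, $\|\Pi J\|_F\ge\omega/4$. Let $M=S^\dagger\Pi J$, where $S^\dagger$ is the pseudoinverse. Then
$$
SM=\Pi J,\qquad \|M\|_F\le\omega/a,\qquad \|S^{1/2}M\|_F\le\omega/\sqrt a .
$$
Using (12), $\Sigma_\pm\preceq S$ and $p\le N$, we obtain
$$
\|Q\Pi J\|_F\le\|Q\widehat SM\|_F+\|(\widehat S-S)M\|_F\le\frac{C_1\omega}a+\frac{C\omega}{\sqrt a}.
$$
Fix $a$ so that this is at most $\omega/32$. Then
$$
\frac{\omega^2}{16}\le\langle\Pi J,J\rangle=\langle\Pi J,\widehat PJ\rangle+\langle Q\Pi J,J\rangle\le\omega\|\widehat PJ\|_F+\frac{\omega^2}{32},
$$
which proves the claim.

*Case 2: $\|J(I-\Pi)T\|_F\ge\omega/4$.* Let $M=(I-\Pi)T$. Then $\|S^{1/2}M\|_F\le\sqrt{ar}$, so (12) gives $\|(A-J)M\|_F\lesssim\sqrt{arp/N}$. For large $C_0$, (13) proves the claim. ∎

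### C.3 Proof of Proposition 3.1

In both parts, the hypotheses and (8) give $q\le N$ and $(p\Lambda^2+\Lambda^4q)/N\le\Lambda^2\omega^2$. They also make $\Lambda\sqrt{q/N}$ as small a multiple of $\omega$ as we wish.

For (i), Lemma C.1 with $P=I$ gives $\gamma(V_1)\gtrsim\omega^2$ and $\sigma(V_1)^2\lesssim\Lambda^2\omega^2+p^2/N$.

For (ii), condition on a first pair satisfying the conclusion of Lemma C.2, and apply Lemma C.1 with $P=\widehat P$. Then $kp/N\lesssim\Lambda p/N+\omega^2\lesssim\Lambda\omega^2$. Hence $\gamma(V_2)\gtrsim\omega^2$ and $\sigma(V_2)\lesssim\Lambda\omega$. ∎

## D Sign tests and the multiple-change induction

We prove Theorem 5.1.

*Windows without a change.* A window that straddles no change contains identically distributed observations. Given the witnesses, the batch differences for each witness are independent and symmetric. By Hoeffding's inequality, the window is active with probability at most $2e^{-B_N/8}\le2(N\delta/n)^8$.

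There are at most $n/(2N)$ windows at each dyadic scale $N\le n/14$. The probability that any such window is active is therefore at most $\delta\sum_NN/n\le\delta/7$. This also settles the case $K=0$.

*Isolating windows.* Let $K\ge1$, and let $N$ be the power of two in $(\Delta/56,\Delta/28]$. By (8), either hypothesis makes $\Delta/\ell$ as large as we wish. Hence this scale exists and $B_N\le N$, with $B_N\lesssim\ell$. Under (4) we also have $N\ge p$.

For each $k$, take the window at this scale whose central cell contains $\eta_k$. It lies in $(0,n]$ and has length $14N\le\Delta/4$. Its left cells follow the law before $\eta_k$, and its right cells follow the law after it.

Apply Proposition 3.1 with $q=C'\ell$. Since $K\le n/\Delta$, an absolute choice of $C'$ makes the failure probabilities sum to at most $\delta/4$. Take $V=V_1$ under (3) and $V=V_2$ under (4). By (1), a sufficiently large constant in the theorem makes
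$$
\frac{\ell\,\sigma(V)^2}{N\,\gamma(V)^2}
$$
smaller than any prescribed absolute constant.

The batches have size $\gtrsim N/\ell$. By Chebyshev's inequality, each batch difference is therefore positive with conditional probability at least $7/8$. By Hoeffding's inequality, the window is inactive with conditional probability at most $e^{-B_N/32}\le(N\delta/n)^2$. These probabilities sum to at most $\delta/4$.

Thus, with probability at least $1-\delta$, every active window straddles a change, and every change is straddled by an active window of length at most $\Delta/4$.

*Induction.* On this event we argue in the manner of Zhang and Chen. Suppose that $j$ windows have been selected, each of length at most $\Delta/4$, and that they straddle $j$ distinct changes.

If $j<K$, the isolating window of a remaining change is disjoint from all of them, because changes are at least $\Delta$ apart. The algorithm therefore selects another window of length at most $\Delta/4$. This window straddles exactly one change, and that change is new by disjointness.

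If $j=K$, every active window meets a selected one, so the algorithm stops. ∎

## E Cross-fitted refinement

We prove Theorem 5.2. Condition on odd-indexed data for which the conclusion of Theorem 5.1 holds. Each gap has length at least $\Delta/2$ and contains observations from one law. Hence $N\gtrsim\Delta$, and $N\ge p$ by (4).

Apply Proposition 3.1(ii) with $q=C'\ell$. Outside an event of probability $\delta/3$, the witness for every $k$ has gap $\gamma>0$ and noise level at most $\bar\sigma=C\Lambda\gamma/\kappa_k$. By (8), we may take $C$ large enough that $\gamma\le\bar\sigma$.

By Bernstein's inequality, $\widehat m$ is within $\gamma/4$ of the midpoint of the two means of $g$, except with probability $4\exp(-cN\kappa_k^2/\Lambda^2)$. By (4), these probabilities sum to at most $\delta/3$.

Fix $k$ and condition on its three sample pairs, assuming that the two preceding conclusions hold for $k$. These pairs are independent of the even-indexed observations in $I_k$. The summands of the objective have mean at most $-\gamma/4$ up to $\eta_k$ and at least $\gamma/4$ after it.

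A minimizer at distance at least $2h$ from $\eta_k$ therefore requires $\sum_{i\le j}\xi_i\ge j\gamma/4$ for some $j\ge h$. Here the $\xi_i$ are the centered summands on the relevant side, read outward from $\eta_k$, with signs reversed on the right.

For $\lambda=c\gamma/\bar\sigma^2$, we have $\mathbb Ee^{\lambda(\xi_i-\gamma/4)}\le e^{-c'\gamma^2/\bar\sigma^2}$. Thus
$$
\exp\Big\{\lambda\sum_{i\le j}(\xi_i-\gamma/4)+c'j\gamma^2/\bar\sigma^2\Big\}
$$
is a nonnegative supermartingale in $j$. By Ville's inequality, a crossing on either side has probability at most $2\exp(-c''h\kappa_k^2/\Lambda^2)$.

Take $h=\lceil C\Lambda^2\kappa_k^{-2}\log(K/\delta)\rceil$, so that these probabilities sum to at most $\delta/3$. The rounding is absorbed because $\kappa_k\lesssim\Lambda$. ∎

## F Minimax lower bounds

We prove Theorem 5.3. Put $m=\lfloor d/2\rfloor$, and let $x$ and $x'$ denote the first and second groups of $m$ coordinates. Any remaining coordinate is uniform and independent of the others.

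### F.1 Reduction to a second moment

Let $\mathcal A_0,\dots,\mathcal A_B$ be disjoint events. Suppose that $P_0(\mathcal A_0)\ge1-\delta$, and that $Q_j\ll P_0$ satisfies $Q_j(\mathcal A_j)\ge1-\delta$ for $1\le j\le B$. Some $j\ge1$ has $P_0(\mathcal A_j)\le\delta/B$, so the Cauchy–Schwarz inequality gives
$$
\max_j\mathbb E_{P_0}\Big(\frac{dQ_j}{dP_0}\Big)^2\ge\frac{(1-\delta)^2B}\delta\ge\frac{9B}{16\delta}. \tag{14}
$$

For parts (a) and (b), let $B=\lfloor n/\Delta\rfloor-1\ge n/(3\Delta)$. Under $P_0$ all observations have one density. Under $Q_j$ the observations in $((j-1)\Delta,j\Delta]$ have a second density, possibly drawn once from a prior.

All spacings are at least $\Delta$, and the events of correct recovery in these models are disjoint. Since $e^\ell\ge8$, the right side of (14) is at least $\frac3{16}e^\ell>e^{\ell/6}$. Recovery is therefore impossible if the second moments are at most $e^{\ell/6}$.

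### F.2 The density term: parts (a) and (c)

Let $S$ and $S'$ be the sums of the coordinates of $x$ and $x'$. Put $L'=\min\{L,e^d\}$ and $\alpha=\sqrt{2/L'}$, and choose $t\ge0$ with $\mu(|S|>t)=\alpha$. For $0\le\theta\le1/2$, define
$$
f_\theta=\alpha^{-2}\,\mathbf 1\{|S|>t,\ |S'|>t\}\,\{1+\theta\operatorname{sgn}(SS')\}.
$$
These are $L$-bounded densities with a common support, and
$$
\int\frac{f_\theta^2}{f_0}\,d\mu=1+\theta^2,\qquad \int\frac{f_0^2}{f_\theta}\,d\mu=\frac1{1-\theta^2}\le e^{2\theta^2}. \tag{15}
$$

The difference $f_\theta-f_0$ is odd in $x$ and odd in $x'$. Hence only entries linking the two groups contribute to the jump. By exchangeability, each equals $3\theta\tau^2/(\sqrt2m^2)$, where $\tau=\mathbb E_\mu[\,|S|\mid|S|>t\,]$. The jump has rank two and norm $3\theta\tau^2/m$.

We claim that $\tau^2\gtrsim m\Lambda$. A sum of $j$ independent uniform variables is symmetric and has kurtosis at most $3$. By the Paley–Zygmund inequality, it exceeds $\sqrt{j/12}$ with probability at least $3/32>e^{-3}$. In particular, $\tau\ge\mathbb E_\mu|S|\gtrsim\sqrt m$.

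Let $b=\lfloor\frac13\log(1/\alpha)\rfloor\le m$. If $b\ge1$, split the $m$ coordinates into $b$ groups, each of size at least $m/(2b)$. Applying the preceding bound to every group gives $\mu(S>\sqrt{mb/24})>e^{-3b}\ge\alpha$, so $\tau\ge t\ge\sqrt{mb/24}$. In all cases $\tau^2\gtrsim m(1+b)\gtrsim m\Lambda$.

For $\kappa\le c\Lambda$, we can therefore choose $\theta\le\min\{1/2,C\kappa/\Lambda\}$ so that the jump has norm $\kappa$. The second moment in F.1 is then $(1+\theta^2)^\Delta\le\exp(C\Delta\kappa^2/\Lambda^2)$. This proves (a).

For (c), let $P_0$ alternate between $f_0$ and $f_\theta$, with changes at $2k\Delta$ for $1\le k\le K$. Let $Q_k$ move the $k$th change right by $h$. All these laws belong to $\mathcal P$, and the events that every error is below $h/2$ are disjoint.

By (15), each second moment is at most $e^{2h\theta^2}$, which is at most $\sqrt{K/\delta}$ for small $c$. Since $K/\delta\ge4$, this contradicts (14) with $B=K$. ∎

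### F.3 The dimension term: part (b)

Let $s=\min\{\lfloor r/2\rfloor,\lfloor\sqrt\ell\rfloor,m\}$, so that $s_*/4\le s\le s_*$. For $u\in\{\pm1\}^m$, put $\phi_u(x)=\sin(u^\top x/\sqrt m)$. Independence of the coordinates gives $\mathbb E_\mu[x\phi_u(x)]=\beta u$, where
$$
\beta=\mathbb E_\mu\Big[x_1\sin\frac{x_1}{\sqrt m}\Big]\Big(\mathbb E_\mu\cos\frac{x_1}{\sqrt m}\Big)^{m-1}\ge\frac5{18\sqrt m}\cdot\frac56\ge\frac1{5\sqrt m}.
$$
Let $\varphi=\mathbb E_\mu\cos(2x_1/\sqrt m)\in[1-\frac2{3m},1]$. If $u$ and $u'$ differ in $j$ places, then
$$
|\mathbb E_\mu\phi_u\phi_{u'}|=\tfrac12|\varphi^j-\varphi^{m-j}|\le\frac{|u^\top u'|}{3m}. \tag{16}
$$

For $m\times s$ sign matrices $U,V$ with columns $u_a,v_a$, define
$$
f_{U,V}=1+\theta\sum_{a=1}^s\phi_{u_a}(x)\phi_{v_a}(x'),\qquad \theta=12\kappa/\sqrt s .
$$
The hypothesis $\kappa^2s_*\le c$ gives $\theta s\le1$, so this is a $2$-bounded density. Its jump from $\mu$ consists of the off-diagonal block $3\theta\beta^2UV^\top/\sqrt2$ and its transpose. The jump has rank at most $2s\le r$ and norm $3\theta\beta^2\|UV^\top\|_F$.

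As the prior, take independent uniform signs conditioned on
$$
\|UV^\top\|_F^2\ge sm^2/2,\qquad \max\{\|U\|_{\rm op},\|V\|_{\rm op}\}\le C_2\sqrt m .
$$
Each entry of $UV^\top$ is a sum of $s$ independent signs, so $\mathbb E\|UV^\top\|_F^2=sm^2$ and $\mathbb E\|UV^\top\|_F^4\le3s^2m^4$. By Paley–Zygmund, the first condition has probability at least $1/12$. Since $\mathbb E\|U\|_{\rm op}\lesssim\sqrt m$, both conditions hold with probability at least $1/24$ for an absolute $C_2\ge1$. Under this prior, every jump has norm at least $\theta\sqrt s/12=\kappa$.

Take $P_0=\mu^{\otimes n}$, and let $(U',V')$ be an independent draw from the prior. By (16), the second moment in F.1 satisfies
$$
\mathbb E\Big(\int f_{U,V}f_{U',V'}\,d\mu\Big)^\Delta\le\mathbb E\exp\Big\{\frac\lambda2\big(\|U^\top U'\|_F^2+\|V^\top V'\|_F^2\big)\Big\}\le\mathbb Ee^{\lambda\|U^\top U'\|_F^2},
$$
where $\lambda=\Delta\theta^2/(9m^2)$. The last step uses Cauchy–Schwarz and the symmetry of the prior in $U$ and $V$.

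Put $\lambda_0=1/(4C_2^2m)$. Fix an admissible $U$, let $u'$ be an unconditioned sign vector, and let $g$ be standard Gaussian in $\mathbb R^s$. Then
$$
\mathbb Ee^{\lambda_0|U^\top u'|^2}=\mathbb Ee^{\sqrt{2\lambda_0}\,g^\top U^\top u'}\le\mathbb Ee^{\lambda_0|Ug|^2}=\det(I-2\lambda_0U^\top U)^{-1/2}\le e^{2\lambda_0sm}\le e^{s/2}.
$$
Multiplying over the $s$ columns of $U'$ and allowing for the conditioning gives $\mathbb Ee^{\lambda_0\|U^\top U'\|_F^2}\le24e^{s^2/2}\le e^{4s^2}$.

Finally, $\lambda/\lambda_0\lesssim\Delta\kappa^2/(ds_*)$, so $\lambda/\lambda_0\le1/24$ for small $c$. By Jensen's inequality, the second moment is at most $e^{4s^2\lambda/\lambda_0}\le e^{s^2/6}\le e^{\ell/6}$. This proves (b). ∎
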